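# Decoupling One Factor at a Time: A Short Proof of the Factored-Policy Approximation Bound, with the Sharp Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the factored-policy approximation bound of Jerzak, Chandra, and Hazra (2026), which limits the KL-regularized value lost when a policy must draw its attributes independently. Starting from any policy, we redraw the attributes one at a time from their own marginals. A redraw that moves the policy a distance $x$ costs at most a multiple of $x$ in utility and saves at least a multiple of $x^2$ in penalty. Completing the square proves the theorem. No Gibbs distribution, moment generating function, martingale, or coupling is needed. The only tool is Pinsker's inequality, which we also prove. The argument halves the constant in the bound, from $1/8$ to $1/16$, and the new constant is optimal.

## 1. Introduction

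Conjoint experiments measure preferences over profiles built from many attributes (Hainmueller et al., 2014). Jerzak, Chandra, and Hazra (2026), hereafter JCH, use them to learn a distribution over profiles with high expected utility. For interpretability, they require the distribution to be *factored*, meaning that its attributes are independent.

Their guarantee for this restriction is the factored-policy approximation bound (JCH, Theorem A.3): under KL regularization, the lost value is at most quadratic in the strength of the pairwise interactions. This is the theorem we reprove. Their other two theorems apply standard results on extragradient methods and the Delta method. Their closed-form optimizer is a separate calculation, recalled in §A.2.

The original proof solves the unrestricted problem with the Gibbs variational identity. It then builds a factored competitor by exponential tilting, bounds the gap by a centered log moment generating function, and controls that function with a Doob martingale and Hoeffding's lemma.

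There is no need to solve the unrestricted problem. *Every* policy is nearly matched by the product of its marginals, because the KL penalty already charges for dependence between attributes.

**Our contributions are:** (1) a self-contained proof of the bound under its original hypotheses; (2) a stronger conclusion, which applies to every policy and preserves its marginals; and (3) the optimal constant.

## 2. Background: The Cost of Factoring a Policy

**Policies and Values.** Let $\mathcal T=\prod_{d=1}^D[L_d]$ be the finite set of profiles. A policy $\sigma$ is a probability distribution on $\mathcal T$. We write $\sigma_d$ for its marginal on factor $d$, and $\sigma_{-d}$ for its joint marginal on all other factors. Fix $\lambda>0$ and a reference policy $p=p_1\otimes\cdots\otimes p_D$ with full support. For a utility $u:\mathcal T\to\mathbb R$, set

$$
J(\sigma)=\mathbb E_\sigma[u]-\lambda\,\mathrm{KL}(\sigma\|p),\qquad
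V^\star(u)=\max_\sigma J(\sigma),\qquad
V^{\mathrm{fact}}(u)=\max_{\pi\text{ factored}}J(\pi).
$$

**Interaction Ranges.** As in JCH, the utility is pairwise:

$$
u(\mathbf t)=\sum_d u_d(t_d)+\sum_{d<d'}u_{dd'}(t_d,t_{d'}).
$$

Let $\Delta_{dd'}=\Delta_{d'd}$ be the largest absolute change in $u_{dd'}$ when one of its two arguments changes, and put $c_d=\sum_{d'\ne d}\Delta_{dd'}$. Any pairwise representation may be used, centered or not.

**The Bound.** JCH prove that

$$
0\le V^\star(u)-V^{\mathrm{fact}}(u)\le\frac1{8\lambda}\sum_{d=1}^Dc_d^2. \tag{1}
$$

If every $\Delta_{dd'}\le\Delta_{\max}$, then $c_d\le(D-1)\Delta_{\max}$, so the right side is at most $D(D-1)^2\Delta_{\max}^2/(8\lambda)$.

**Connection to Information Inequalities.** Comparing a joint law with the product of two marginals through their KL divergence is a familiar device (Wolf et al., 2008; Russo and Zou, 2016; Xu and Raginsky, 2017). We use it once per factor. Rounding to a product of marginals is also an established route to mean-field bounds (Jain et al., 2019). Appendix B discusses these precedents.

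## 3. Methods: Decoupling One Factor at a Time

We first prove Pinsker's inequality, then the bound, and then its sharp form.

### 3.1. Pinsker's Inequality

Both the inequality and this proof are standard; see, for example, the treatment of entropy in Nesterov (2005). Write $\|\mu-\nu\|_1=\sum_{\mathbf t}|\mu(\mathbf t)-\nu(\mathbf t)|$.

**Lemma 3.1 (Pinsker).** *If $\mu,\nu$ are policies with $\operatorname{supp}\mu\subseteq\operatorname{supp}\nu$, then $\mathrm{KL}(\mu\|\nu)\ge\frac12\|\mu-\nu\|_1^2$.*

*Proof.* Put $\delta=\mu-\nu$ and $\varphi(s)=\mathrm{KL}(\nu+s\delta\,\|\,\nu)$. This function is continuous on $[0,1]$, and $\varphi(0)=\varphi'(0)=0$. For $0\le s<1$, the weights $\nu+s\delta$ are positive on $\operatorname{supp}\nu$ and sum to one, so Cauchy–Schwarz gives

$$
\varphi''(s)=\sum_{\mathbf t\in\operatorname{supp}\nu}\frac{\delta(\mathbf t)^2}{\nu(\mathbf t)+s\delta(\mathbf t)}\ge\|\delta\|_1^2 .
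$$

Integrating twice yields $\varphi(1)\ge\frac12\|\delta\|_1^2$. ∎

### 3.2. The Approximation Bound

Let $r_d=\sum_{d'>d}\Delta_{dd'}$, so that $0\le r_d\le c_d$.

**Theorem 3.2 (Decoupling bound).** *Every policy $\sigma$ satisfies*

$$
J(\sigma)-J(\sigma_1\otimes\cdots\otimes\sigma_D)\le\frac1{8\lambda}\sum_{d=1}^Dr_d^2. \tag{2}
$$

*In particular, (1) holds.*

*Proof.* Start from $\sigma$. For $d=1,\dots,D$ in turn, replace the current policy $\mu$ by $\nu=\mu_d\otimes\mu_{-d}$. Each step preserves all one-factor marginals and makes one more factor independent of the rest, so the process ends at $\sigma_1\otimes\cdots\otimes\sigma_D$. Consider step $d$, and put $x=\|\mu-\nu\|_1$. Any function of $t_d$ alone, or of $\mathbf t_{-d}$ alone, has the same mean under $\mu$ and $\nu$.

*The utility falls by at most $r_dx/2$.* For $d'<d$, the pair $(t_{d'},t_d)$ has law $\sigma_{d'}\otimes\sigma_d$ under both policies. Hence the only part of $u$ whose mean can change is $h=\sum_{d'>d}u_{dd'}$. For fixed $\mathbf t_{-d}$, the values of $h$ lie in an interval of length $r_d$. Call its midpoint $g(\mathbf t_{-d})$. Then

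$$
\mathbb E_\mu[u]-\mathbb E_\nu[u]
=\sum_{\mathbf t}\big(\mu(\mathbf t)-\nu(\mathbf t)\big)\big(h(\mathbf t)-g(\mathbf t_{-d})\big)\le\frac{r_dx}2 .
$$

*The KL term falls by at least $x^2/2$.* On $\operatorname{supp}\nu$, which contains $\operatorname{supp}\mu$, we have $\log(\nu/p)=\log(\mu_d/p_d)+\log(\mu_{-d}/p_{-d})$. This function therefore has the same mean under $\mu$ and $\nu$. By Lemma 3.1,

$$
\mathrm{KL}(\mu\|p)-\mathrm{KL}(\nu\|p)
=\mathbb E_\mu\Big[\log\frac\mu p-\log\frac\nu p\Big]
=\mathrm{KL}(\mu\|\nu)\ge\frac{x^2}2 .
$$

Together these give

$$
J(\mu)-J(\nu)\le\frac{r_dx}2-\frac{\lambda x^2}2
=\frac{r_d^2-(r_d-2\lambda x)^2}{8\lambda}\le\frac{r_d^2}{8\lambda}.
$$

Summing over $d$ proves (2). Maximizing over $\sigma$ and using $r_d\le c_d$ gives the upper bound in (1). The lower bound holds because factored policies are policies. ∎

This completes the proof of the JCH theorem. The rest of the paper is not needed for it.

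### 3.3. The Sharp Constant

**Corollary 3.3 (Optimal constant).** *Every policy $\sigma$ satisfies*

$$
J(\sigma)-J(\sigma_1\otimes\cdots\otimes\sigma_D)\le\frac1{16\lambda}\sum_{d=1}^Dc_d^2 .
$$

*The same bound therefore holds for $V^\star(u)-V^{\mathrm{fact}}(u)$. In neither statement can $1/16$ be replaced by a smaller universal constant.*

*Proof.* Decoupling the factors in reverse order reaches the same product policy and gives (2) with $c_d-r_d$ in place of $r_d$. Average the two bounds and use $r_d^2+(c_d-r_d)^2\le c_d^2$. For optimality, see §A.1. ∎

**Uniform Interactions.** If every $\Delta_{dd'}\le\Delta_{\max}$, then $r_d\le(D-d)\Delta_{\max}$, and (2) gives

$$
V^\star(u)-V^{\mathrm{fact}}(u)\le\frac{D(D-1)(2D-1)\,\Delta_{\max}^2}{48\lambda}.
$$

For large $D$, this is about one third of the JCH bound.

**Constraints on Marginals.** Decoupling leaves each attribute's distribution unchanged. The value bounds therefore survive if both optimization problems carry the same feasible constraints, or the same additional penalties, on one-factor marginals. Examples include attribute quotas and an $L_2$ trust region imposed alongside the KL penalty.

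**Adversarial Policies.** When the utilities induced by a fixed opponent are pairwise, JCH apply (1) to each player's best response to bound exploitability. Under that same hypothesis, Corollary 3.3 halves both of their approximation terms.

**Limitations.** Like the original theorem, ours needs a KL penalty and a factored reference policy. Sharpness refers to the constant multiplying $\lambda^{-1}\sum_dc_d^2$. For large, densely interacting models, other mean-field bounds have better dependence on $D$ (Appendix B).

## Impact Statement

This note makes an existing guarantee tighter and easier to verify. It involves no new data or estimation procedure.

## References

Augeri, F. (2019). A transportation approach to the mean-field approximation. arXiv:1903.08021.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence.* Oxford University Press.

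Eldan, R. (2018). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. arXiv:1811.11530.

Hainmueller, J., Hopkins, D. J., and Yamamoto, T. (2014). Causal inference in conjoint analysis: Understanding multidimensional choices via stated preference experiments. *Political Analysis*, 22(1).

Jain, V., Koehler, F., and Risteski, A. (2019). Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: A unified perspective. *STOC*. arXiv:1808.07226.

Jerzak, C. T., Chandra, P., and Hazra, R. (2026). MiniMax learning of interpretable factored stochastic policies from conjoint data, with uncertainty quantification. *ICML*, PMLR 306. arXiv:2504.19043.

Lacker, D., Mukherjee, S., and Yeung, L. C. (2022). Mean field approximations via log-concavity. arXiv:2206.01260.

Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32(3).

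McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*. Cambridge University Press.

Negari, A.-R., Salek, F., Zimborás, Z., Harrow, A., Hayden, P., and Eisert, J. (2026). Approximation theorems for fermionic Gaussian states. arXiv:2610.01860.

Nesterov, Y. (2005). Smooth minimization of non-smooth functions. *Mathematical Programming*, 103.

Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.

Wolf, M. M., Verstraete, F., Hastings, M. B., and Cirac, J. I. (2008). Area laws in quantum systems: Mutual information and correlations. *Physical Review Letters*, 100, 070502.

Xu, A. and Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*.

## A. Theoretical Analysis

### A.1. Optimality of the Constant With Two Binary Factors

Let $p$ be uniform on $\{-1,1\}^2$, and let $u(\mathbf t)=\lambda z\,t_1t_2$ with $0<z\le1$. This representation is centered under $p$. Here $c_1=c_2=2\lambda z$, so the bound in Corollary 3.3 equals $\lambda z^2/2$.

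Suppose a factored policy $\pi$ has coordinate means $m_1,m_2$. Then $\|\pi_d-p_d\|_1=|m_d|$, and applying Lemma 3.1 to each factor gives

$$
J(\pi)\le\lambda z\,m_1m_2-\frac\lambda2(m_1^2+m_2^2)\le0=J(p).
$$

Thus $V^{\mathrm{fact}}(u)=0$. The policy $\sigma(\mathbf t)=e^{zt_1t_2}/(4\cosh z)$ has $J(\sigma)=\lambda\log\cosh z$ by direct substitution. The ratio of the value gap to the bound is therefore at least $2z^{-2}\log\cosh z$, which tends to $1$ as $z\to0$. ∎

### A.2. The Closed-Form Optimizer Under $L_2$ Regularization

Proposition 3.1 of JCH is independent of the approximation bound. For completeness we give their calculation in matrix form, with no claim of novelty.

Let $y$ and $y_0$ list the non-baseline level probabilities of a factored policy and of $p$. In the baseline-coded two-way linear model, expected utility is $\bar\beta^\top y+\frac12y^\top\Gamma y$ plus a constant. The symmetric matrix $\Gamma$ holds the interaction coefficients and has zero diagonal blocks.

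Each baseline probability is one minus the sum of the other probabilities for that factor. The squared-distance penalty on the marginals is therefore $\lambda(y-y_0)^\top M(y-y_0)$, where $M$ is block diagonal with blocks $I+\mathbf 1\mathbf 1^\top$. Up to a constant, the objective is

$$
\tfrac12y^\top\mathbf Cy-\mathbf B^\top y,\qquad
\mathbf C=\Gamma-2\lambda M,\qquad
\mathbf B=-\bar\beta-2\lambda My_0 .
$$

These are the $\mathbf C$ and $\mathbf B$ of JCH, and the stationary points solve $\mathbf Cy=\mathbf B$. If $\mathbf C$ is negative definite, put $y^\ast=\mathbf C^{-1}\mathbf B$. The objective equals $\frac12(y-y^\ast)^\top\mathbf C(y-y^\ast)$ plus a constant, so $y^\ast$ is the unique maximizer whenever it is feasible.

## B. Further Related Work

**Concentration and transportation.** JCH reduce (1) to the bounded-differences inequality of McDiarmid (1989). One could instead use its transportation form (Marton, 1986; Boucheron et al., 2013, Chapter 8), which also rests on Pinsker's inequality. That route keeps the tilted competitor and builds a coupling with it from successive conditional laws. Our proof shares the coordinate-by-coordinate structure of both arguments. Because it compares a policy with its own marginals, main effects cancel and conditional laws never appear.

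**Decoupling through mutual information.** The quantity $\mathrm{KL}(\mu\|\nu)$ in our proof is the mutual information between one factor and the rest. Wolf et al. (2008) compare the free energy of a state with that of the product of two marginals, and they bound correlations by Pinsker's inequality. Russo and Zou (2016) and Xu and Raginsky (2017) bound the change in an expectation under decoupling by a multiple of the square root of mutual information. Our one-step estimate is an elementary instance of these ideas.

**Mean-field approximation.** The closest rounding argument is that of Jain et al. (2019). They condition on a small set of coordinates, pass to the product of the conditional marginals, and control pairwise correlations through mutual information. We omit the conditioning and use the entropy gained in decoupling to pay for the lost utility. Negari et al. (2026) use products of one-site marginals for fermionic free energies. The bounds of Jain et al., Eldan (2018), and Augeri (2019) can be much stronger than (1) for dense Ising models. Lacker et al. (2022) obtain bounds quadratic in the interactions for strongly log-concave continuous models.

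**What is new here.** The individual tools are classical. We contribute their combination into a direct proof of (1), together with the marginal-preserving bound (2) and the sharp constant, which we have not seen stated elsewhere. Pinsker's inequality is dual to Hoeffding's lemma, so both proofs rest on one basic inequality of the same strength. The simplification lies in the steps around it, as Table 1 shows.

*Table 1. The two proofs of the approximation bound.*

| Step | JCH | This note |
|---|---|---|
| Unrestricted optimum | Found by the Gibbs identity | Not needed |
| Main effects | Absorbed by exponential tilting | Cancel |
| Reduction of the gap | Partition function factored to give a moment generating function | Not needed |
| Combining the factors | Doob martingale and conditional expectations | Telescoping sum |
| Basic inequality | Hoeffding's lemma, quoted | Pinsker's inequality, proved |
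| Constant | $1/8$ | $1/16$, optimal |
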